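# HOW MUCH DOES IT COST TO LEARN THE PRIOR IN BAYESIAN LINEAR REGRESSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian prior with one variance per feature can make an over-parametrised linear model predict very well, but the right variances depend on the unknown signal. Suppose that some such prior has excess risk $R$. We determine, up to absolute constants, what can be achieved without being told that prior, in the worst case over Gaussian designs with $p$ features. The minimax risk is $\sqrt R\,\log p$. If the covariance is known, it is $(R\log p)^{2/3}$. Selecting variables and running least squares gives only $R^{1/4}$, even when an oracle makes the selection. The results cover $R$ between $1/n$ and $1$, apart from logarithmic factors at both ends, and the lower bounds need $p$ only polynomially large in the sample size $n$. The upper bounds rest on a new covering theorem, in which the Hilbert–Schmidt norm replaces the trace in Maurey's lemma.

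## 1 INTRODUCTION

In over-parametrised regression, many directions of small variance can absorb noise, so that an interpolating estimator still generalises (Bartlett et al., 2020). Cheng, He, Li & Tian asked whether these directions remain useful once each feature has its own prior variance. For a diagonal covariance $\Sigma$ and unit noise, they send $k$ prior variances to infinity and the others to zero, and their risk bound becomes

$$\sum_{j>k}\Sigma_{jj}\theta_j^{*2}+\frac kn .$$

They conclude that an informative prior lets one discard the remaining variables. To imitate such a prior they propose a Hard Margin algorithm, which selects variables and refits, and a Soft Margin algorithm, which estimates the prior variances. Neither comes with a guarantee. Two questions remain.

1. How close can any data-driven method come to the best prior?
2. Is discarding variables as good as the best prior?

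A diagonal covariance is a real restriction here. Rotating the features diagonalises $\Sigma$, but it also changes which priors are diagonal and which variables can be discarded.

We answer both questions for arbitrary $\Sigma$. Not knowing the prior costs a power of the risk, and the power depends on whether $\Sigma$ is known. Variable selection loses a further power, even with full knowledge of the model.

## 2 Background and Notations

### 2.1 Background

We observe $y=X\theta^*+\epsilon$. The $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, the noise $\epsilon\sim\mathcal N(0,I_n)$ is independent of $X$, and $\|\theta^*\|_\Sigma\le1$. The matrix $\Sigma\succeq0$ is arbitrary. The risk of an estimator is $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$, where $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$.

The prior $\mathcal N(0,\Gamma)$, with $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$, has posterior mean

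$$\hat\theta_\gamma=\Gamma X^T(I+X\Gamma X^T)^{-1}y .$$

This is ridge regression with penalty $1/\gamma_j$ on feature $j$. We study the problems on which some prior works:

$$\mathcal P(R)=\Big\{(\Sigma,\theta^*):\ \|\theta^*\|_\Sigma\le1,\ \ \inf_{\gamma\ge0}\mathbb E\|\hat\theta_\gamma-\theta^*\|_\Sigma^2\le R\Big\}.$$

We compare three quantities.

- $\mathsf M(R)$ is the minimax risk over $\mathcal P(R)$, among all estimators based on $(X,y)$.
- $\mathsf M_{\rm cov}(R)$ is the minimax risk when the estimator is also given $\Sigma$.
- $\mathsf H(R)$ is the supremum over $\mathcal P(R)$ of the risk of least squares on the best subset $T$ of variables. The subset may depend on $(\Sigma,\theta^*)$, subject to $|T|\le n-2$ and $\Sigma_{TT}$ being invertible.

### 2.2 Related works

Earlier work falls into three groups.

(1) **A given prior.** Tsigler & Bartlett (2023) and Zou et al. (2021) give sharp risk bounds for ridge regression. Wu & Xu (2020) find optimal weights in proportional asymptotics. Directions of small variance are known to help in factor models (Kobak et al., 2020; Bunea et al., 2022). Keeping the top *principal components* is as good as ridge up to a constant (Dhillon et al., 2013; Kim et al., 2026). Those comparisons fix the scaling of the features, whereas we compete with all scalings at once.

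(2) **Adaptation.** Competing with the best subset costs a factor $\log p$ (Foster & George, 1994; Rigollet & Tsybakov, 2011). In fixed design, competing with $M$ linear smoothers costs $(\log M)/n$ (Dalalyan & Salmon, 2012). The closest result to our question is by Bellec & Yang (2020), who obtain the cost $(1+\log M)/n$ for $M$ one-parameter families of ridge penalties. A grid over $p$ variances has $\log M$ of order at least $p$, so these bounds say nothing when $p>n$. Ignatiadis & Lolas (2020) learn a fixed number of group penalties, and Kelner et al. (2024) learn a rescaling for the Lasso when the signal is sparse. We know of no earlier determination of $\mathsf M$, $\mathsf M_{\rm cov}$ or $\mathsf H$.

(3) **Techniques.** We use Maurey's sampling argument (Pisier, 1981), also in the transfer form of Oliveira (2016), and an identity for volume sampling (Dereziński et al., 2020). Bounding covering numbers by counting multiplicative updates goes back to Zhang (2002). Our update uses the factor $1+t+t^2/2$ of Catoni (2012). The construction in Appendix E.3 was suggested by the rank-one reweighting theorem of Barak et al. (2017).

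### 2.3 Notations

We write $L=\log p$. The symbols $c,C,\lesssim,\asymp$ involve absolute constants only, and $n$ exceeds a large absolute constant. For matrices, $\|\cdot\|$ is the operator norm.

- Put $\xi_j=\Sigma^{1/2}e_j$ and $f=\sum_j\theta_j^*\xi_j$. Column $j$ of $X$ is $G\xi_j$ for a standard Gaussian matrix $G$, and the loss of $\theta$ is $\|\sum_j\theta_j\xi_j-f\|^2$.
- The *cone* of the vectors $\xi_j$ is $\mathcal C=\{\sum_j\gamma_j\xi_j\xi_j^T:\gamma\ge0\}$.
- For $K=\sum_j\gamma_j\xi_j\xi_j^T$, we denote its eigenvalues by $k_i$ and its ellipsoid by
$$\mathcal E(K)=\{K^{1/2}h:\|h\|\le1\}=\Big\{\sum_j\theta_j\xi_j:\sum_j\theta_j^2/\gamma_j\le1\Big\},\qquad 0/0:=0.$$
- For a subspace $W$, let $P_W$ be its orthogonal projection, $P_W^\perp=I-P_W$ and $K_W=P_W^\perp KP_W^\perp$. A set $T$ in the subscript stands for $\operatorname{span}\{\xi_j:j\in T\}$.
- For a matrix $M$ with singular values $\sigma_i$, put $D(M)=\sum_i\min(\sigma_i,1)^2$.

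## 3 Main Results

**Theorem 1.** *Let $p\ge n^8$ and $L^{13}/n\le R\le L^{-13}$. Then*

$$\mathsf M(R)\asymp\sqrt R\,\log p,\qquad \mathsf M_{\rm cov}(R)\asymp(R\log p)^{2/3},\qquad \mathsf H(R)\asymp R^{1/4}.$$

*The three upper bounds need only $p\ge n$.*

*Proof.* Appendix B turns the existence of a good prior into spectral conditions and bounds $\mathsf H$. Appendix D combines these conditions with Theorem 2 to bound $\mathsf M$ and $\mathsf M_{\rm cov}$. Appendix E proves the lower bounds. □

For example, the theorem applies to $R=n^{-\alpha}$ and $p=n^\kappa$, for any fixed $0<\alpha<1$ and $\kappa\ge8$ and all large $n$.

**Theorem 2.** *Let $\xi_1,\dots,\xi_p\in\mathbb R^p$ be arbitrary, with $p$ larger than an absolute constant, and let $1\le r\le p$.*

*(a) For $\delta\ge1/p$, the set $\bigcup\{\mathcal E(K):K\in\mathcal C,\ \|K\|_F^2\le r\}$ has a $\delta$-net of size at most $\exp(CrL^2/\delta^4)$.*

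*(b) There is a family $\mathcal W(r)$ of at most $\exp(CrL^5)$ subspaces, each of dimension at most $CrL^2$, such that every $K\in\mathcal C$ with $D(K)\le r$ satisfies $\|K_W\|\le1$ for some $W\in\mathcal W(r)$.*

*The net and the subspaces lie in the span of the $\xi_j$.*

*Proof.* See Appendix C. □

**Remark 1.** Maurey's argument gives a net of size about $\exp(CtL/\delta^2)$ under the constraint $\operatorname{tr}K\le t$. Theorem 2 has no dependence on the trace, which can be as large as $\sqrt{rp}$ in part (a). This matters because the variance of a posterior mean is governed by $D(K)$. Benign overfitting occurs when $D(K)$ is far smaller than $\sum_i\min(k_i,1)$.

## 4 Discussion of the main results

**Independent features.** For diagonal $\Sigma$, the conclusion of Cheng et al. holds up to a constant. Some subset has risk $O(R)$, and searching over subsets gives $O(R\log p)$ (Remark 2 in Appendix B). The polynomial losses in Theorem 1 therefore come from correlation.

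**Directions of small variance can be indispensable.** Take $n^2$ features $x_j=z+\sqrt s\,e_j$, where $z,e_1,e_2,\dots$ are independent standard normals and $s\asymp n\sqrt R$. Let the signal be proportional to their average. A prior with equal variances has risk $O(R)$. So does the minimum norm interpolator, with high probability, by the bounds of Tsigler & Bartlett (2023). Least squares on any subset has risk at least $cR^{1/4}$. Theorem 1 shows that no design has a larger gap.

**Sparse approximation is the wrong route to adaptation.** Any guarantee of the form $\min_T\{\|P_T^\perp f\|^2+|T|L/n\}$ is at least $cR^{1/4}$ in this example. Our estimator attains $\sqrt R\log p$ throughout $\mathcal P(R)$, without knowing $\Sigma$.

**The covariance has polynomial value.** The model is well specified, and the best posterior mean is computed from the sample alone once $\gamma$ is given. Nevertheless, revealing $\Sigma$ to a learner who lacks $\gamma$ improves the exponent from $1/2$ to $2/3$.

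## 5 Adaptive Algorithms

Put $\rho=102\sqrt R$, and split the sample into four blocks of $m=\lfloor n/4\rfloor$ rows, with designs $X_1,\dots,X_4$. Both algorithms build a list of linear models and finish with the same step.

> **Selection step.** Minimise the squared error on block 3 over the union of the listed models. Return the minimiser $\tilde\theta$ if $\|X_4\tilde\theta\|^2\le9m$. Return $0$ otherwise, or if the list is empty.

> **Algorithm 1 (known covariance).** Set $r=n\rho^2$ and $\delta=\rho^{1/6}L^{1/3}$.
> 1. For each $W\in\mathcal W(r)$, form the $\delta$-net of Theorem 2(a) for the vectors $P_W^\perp\xi_j$.
> 2. List the model $W+\operatorname{span}(b)$ for each $W$ and each point $b$ of its net.
> 3. Run the selection step.

When $\Sigma$ is unknown, we must recognise the priors with small $D(K)$ from data. The usual Gram matrix is unsuitable, because the small eigenvalues of $K$ add a multiple of the identity to it. A Gram matrix between two independent blocks has no such term.

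> **Algorithm 2 (unknown covariance).** Set $r=n\rho/L^4$. For each $T$ with $|T|\le146n\rho$:
> 1. In each of blocks 1 and 2, project every column onto the orthogonal complement of the columns in $T$, and divide by $\sqrt{m-|T|}$. Call the resulting matrices $U$ and $V$, with columns $u_j$ and $v_j$.
> 2. Let $\Theta_T$ be the set of $\theta$ for which some $\gamma\ge0$ satisfies
> $$\sum_j\theta_j^2/\gamma_j\le\rho,\qquad\sum_j\gamma_j\|u_j\|^2\le292n,\qquad D\Big(\sum_j\gamma_ju_jv_j^T\Big)\le r.$$
> 3. Take a maximal $C_1\sqrt{\rho L}$-separated subset $N_T\subset\Theta_T$ for the distance $\|U(\theta-\theta')\|$.
> 4. If $|N_T|\le\exp(C_2n\rho L)$, list for each $\theta\in N_T$ the model spanned by $\theta$ and the coordinates in $T$.
>
> Then run the selection step.

The absolute constants $C_1,C_2$ are fixed in Appendix D.

## 6 Conclusions and Future work

We have found the worst-case price of not knowing a diagonal Gaussian prior, with and without knowledge of the covariance, and the price of replacing the prior by variable selection.

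Our algorithms take $R$ as an input and use exhaustive search. The class $\mathcal P(R)$ contains sparse regression with arbitrary covariance, where computational gaps are conjectured (Kelner et al., 2024). The best exponent attainable in polynomial time is open. So are non-Gaussian designs, the exact logarithms at the ends of the range of $R$, and the rates for $n\le p<n^8$.

## REFERENCES

B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

P. Bellec, D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*, 2020.

F. Bunea, S. Strimas-Mackey, M. Wegkamp. Interpolating predictors in high-dimensional factor regression. *JMLR*, 2022.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

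Z. Cheng, H. He, P. Li, Y. Tian. Does benign overfitting exist in Bayesian linear regression? Manuscript.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

A. Dalalyan, J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.*, 2012.

M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. *JMLR*, 2013.

D. Foster, E. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 1994.

N. Ignatiadis, P. Lolas. σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817, 2020.

J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

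J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.

R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

P. Rigollet, A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Ann. Statist.*, 2011.

A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Wu, J. Xu. On the optimal weighted ℓ₂ regularization in overparameterized linear regression. *NeurIPS*, 2020.

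T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster, S. Kakade. The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*, 2021.

# Appendices

## Appendix A Algebraic Identities and Standard Facts

By the Eckart–Young theorem, $D(M)=\min_{M_0}\{\operatorname{rank}M_0+\|M-M_0\|_F^2\}$. Hence multiplication by a contraction does not increase $D$, and

$$D(M+M')\le2D(M)+2\|M'\|_F^2.\tag{1}$$

**Lemma 1** (Volume sampling). *For $K\in\mathcal C$ and $0<t\le1$, there is a random set $T$, indexing linearly independent vectors, such that $\mathbb EP_T^\perp=(I+tK)^{-1}$. Consequently*

$$\mathbb E|T|=t\,\mathbb E\operatorname{tr}K_T=\sum_i\frac{tk_i}{1+tk_i}\le D(K)+t\sum_i\min(k_i,1).$$

*Proof.* Give $T$ the weight $\prod_{j\in T}(t\gamma_j)\cdot\det(\langle\xi_i,\xi_j\rangle)_{i,j\in T}$. By the expansion in principal minors, the weights sum to $\det(I+tK)$. Normalise them to a probability. The same expansion with one more vector $v$ gives

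$$\det(I+tK+vv^T)=\det(I+tK)\,\big(1+\mathbb E\|P_T^\perp v\|^2\big).$$

The left side also equals $\det(I+tK)\,(1+v^T(I+tK)^{-1}v)$. This proves the identity, and the rest follows by taking traces. □

Besides Gaussian concentration, we use the following facts (Vershynin, 2018). Here $G$ is standard Gaussian with $m$ rows.

- **(F1)** A nonnegative combination of independent $\chi^2_\ell$ variables lies between half and twice its mean with probability at least $1-2e^{-c\ell}$.
- **(F2)** $\mathbb E\|GM\|\le\sqrt m\|M\|+\|M\|_F$.
- **(F3)** For a symmetric subset $S$ of the unit ball and a standard Gaussian vector $g$, with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in S}\big|\|Gv\|-\sqrt m\|v\|\big|\lesssim\mathbb E\sup_{v\in S}\langle g,v\rangle+u.$$

## Appendix B Preprocessing in Theorem 1

The next lemma is a form of the ridge lower bounds of Tsigler & Bartlett (2023) and Zou et al. (2021). We give a direct proof.

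**Lemma 2.** *Let $(\Sigma,\theta^*)\in\mathcal P(R)$ with $R\le1/128$, and let $\rho=102\sqrt R$. Some $K\in\mathcal C$ satisfies*

$$\|(I+K)^{-1}f\|\le\rho,\qquad D(K)\le n\rho^2,\qquad\sum_i\min(k_i,1)\le72n.$$

*Moreover, $f_0=K(I+K)^{-1}f$ lies in $\sqrt\rho\,\mathcal E(K)$, and $\|f-f_0\|\le\rho$.*

*Proof.* Take a prior with risk at most $2R$. Work in an eigenbasis of $K_0=\sum_j\gamma_j\xi_j\xi_j^T$, with eigenvalues $\kappa_i$, and let $g_i$ be the columns of $G$ in this basis. With $A=I+\sum_i\kappa_ig_ig_i^T$, the estimate has coordinates $\hat f_i=\kappa_ig_i^TA^{-1}y$. Put

$$h_i=\kappa_ig_i^TA^{-1}g_i,\qquad \bar h_i=\mathbb Eh_i,\qquad w_i=\kappa_i^2\|A^{-1}g_i\|^2 .$$

Sign symmetry of the columns gives $\mathbb E\hat f_i=\bar h_if_i$, and $w_i$ is the variance of $\hat f_i$ given $G$. Therefore

$$\sum_i(1-\bar h_i)^2f_i^2+\sum_i\mathbb Ew_i\le2R,\qquad \bar h_i^2\le n\,\mathbb Ew_i,\qquad\sum_i\bar h_i\le n.\tag{2}$$

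The last two bounds use $h_i\le\sqrt{w_i}\|g_i\|$ and $\sum_ih_i=\operatorname{tr}(I-A^{-1})$.

Let $t$ be a median of $\operatorname{tr}A^{-1}$, and set $K=tK_0$. Fix $i$, and let $B=(A-\kappa_ig_ig_i^T)^{-1}$ and $q=g_i^TBg_i$. Then $B$ is independent of $g_i$, and $h_i=\kappa_iq/(1+\kappa_iq)$.

Since $B\succeq A^{-1}$, we have $\operatorname{tr}B\ge t$ with probability at least $1/2$. Given $B$, the Paley–Zygmund inequality gives $q\ge\operatorname{tr}B/2$ with probability at least $1/12$. Hence

$$\bar h_i\ge\min(k_i,1)/72 .$$

In the other direction, the Sherman–Morrison formula gives $\operatorname{tr}B-\operatorname{tr}A^{-1}=\sqrt{w_i}\,\|Bg_i\|$. By Cauchy–Schwarz and $\|B\|_F\le\operatorname{tr}B$,

$$\mathbb E\Big[1-\frac{\operatorname{tr}A^{-1}}{\operatorname{tr}B}\Big]\le\sqrt{\mathbb Ew_i}\le\frac18 .$$

So $\operatorname{tr}B\le2\operatorname{tr}A^{-1}$ with probability at least $3/4$, and $\operatorname{tr}B\le2t$ with probability at least $1/4$. Jensen's inequality now gives

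$$1-\bar h_i\ge\mathbb E\frac1{1+\kappa_i\operatorname{tr}B}\ge\frac1{8(1+k_i)}.$$

Substituting the two estimates in (2) proves the three bounds. Finally, $f_0=K^{1/2}h$ for $h=K^{1/2}(I+K)^{-1}f$, and $\|h\|^2\le f^T(I+K)^{-1}f\le\rho$. □

**Upper bound on $\mathsf H$.** Put $a_T=\|P_T^\perp f\|^2$. The omitted signal acts as independent Gaussian noise, so the inverse Wishart formula shows that least squares on $T$ has risk

$$a_T+(1+a_T)\frac{|T|}{n-|T|-1}.\tag{3}$$

Apply Lemma 1 to the matrix $K$ of Lemma 2. Since $(I+tK)^{-1}\preceq t^{-1}(I+K)^{-1}$,

$$\mathbb E\big[a_T+|T|/n\big]\le\rho/t+\rho^2+72t .$$

With $t=\sqrt\rho$, some $T$ has $a_T+|T|/n\lesssim\sqrt\rho$. Thus $\mathsf H(R)\lesssim R^{1/4}$. □

**Remark 2.** If $\Sigma$ is diagonal, so is $K$. The set $T=\{j:K_{jj}\ge1\}$ then has $|T|\le n\rho^2$ and $a_T\le4\rho^2$, so (3) is $O(R)$. Lemma 4 below, applied to all subsets of this size, gives $O(RL)$.

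## Appendix C Covering in Theorem 2

### C.1 Proof of part (a)

After rescaling, it suffices to find a $3\delta$-net of size $\exp(CL^2/\delta^4)$ when $\|K\|_F\le1$ and $\delta\ge p^{-2}$.

*Reduction to a finite alphabet.* Let $x=\sum_j\theta_j\xi_j$ with $\sum_j\theta_j^2/\gamma_j\le1$. For $\theta_j\ne0$, let $Z$ equal $(\gamma_j/\theta_j)\xi_j$ with probability $\theta_j^2/\gamma_j$, and let $Z=0$ with the remaining probability. Then

$$\mathbb EZ=x,\qquad\mathbb EZZ^T\preceq K,\qquad\mathbb E\|Z\|^2\le\sqrt p .$$

Replace $Z$ by $0$ if $\|Z\|>\sqrt p/\delta$, and otherwise round its length down to a multiple of $\delta$. This moves the mean by at most $2\delta$ and decreases $\mathbb EZZ^T$. The values now lie in a fixed set $\mathcal Z$ with $|\mathcal Z|\le p^7$.

For a distribution $\mu$ on $\mathcal Z$, write $m_\mu=\mathbb E_\mu z$ and $K_\mu=\mathbb E_\mu zz^T$. It remains to find a $\delta$-net for the means of the compact convex set

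$$\mathcal M=\{\mu:\|K_\mu\|_F\le1\}.$$

*An update indexed by one letter.* Let $\Pi(\nu)$ minimise $\mathrm{KL}(\cdot\|\nu)$ over $\mathcal M$. By Csiszár's (1975) inequality, $\mathrm{KL}(\mu\|\Pi(\nu))\le\mathrm{KL}(\mu\|\nu)$ for all $\mu\in\mathcal M$.

Put $\eta=\delta^2/8$. Given $\nu\in\mathcal M$ and a letter $z'\in\mathcal Z$, define

$$\varphi(z)=\langle z,z'-m_\nu\rangle,\qquad\tilde\nu\propto\nu\cdot\big(1+\eta\varphi+\eta^2\varphi^2/2\big),$$

and update $\nu$ to $\Pi(\tilde\nu)$.

Since $(1+t+t^2/2)(1-t+t^2/2)\ge1$, we have $\log(1+t+t^2/2)\ge t-t^2/2$ for every real $t$. Hence, for $\mu\in\mathcal M$ with $\mathrm{KL}(\mu\|\nu)<\infty$,

$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu\|\tilde\nu)\ge\eta\,(\mathbb E_\mu\varphi-\mathbb E_\nu\varphi)-\frac{\eta^2}2\big(\mathbb E_\mu\varphi^2+\mathbb E_\nu\varphi^2\big).$$

Average over $z'\sim\mu$. The first bracket becomes $\|m_\mu-m_\nu\|^2$. For $\pi\in\{\mu,\nu\}$, using $\|m_\nu\|^2\le\|K_\nu\|\le1$,

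$$\mathbb E_{z'}\mathbb E_\pi\varphi^2\le2\operatorname{tr}(K_\pi K_\mu)+2m_\nu^TK_\pi m_\nu\le4 .$$

So if $\|m_\mu-m_\nu\|>\delta$, some letter lowers the divergence from $\mu$ by at least $\eta\delta^2-4\eta^2=\delta^4/16$.

*Counting.* Start from the projection of the uniform distribution. Its divergence from every $\mu\in\mathcal M$ is at most $7L$. Thus every $m_\mu$ is within $\delta$ of the mean produced by a word of at most $112L/\delta^4$ letters. The updates depend only on the word, and there are at most $\exp(CL^2/\delta^4)$ such words. □

### C.2 Proof of part (b)

Put $q=\lceil\log_2p\rceil$. We reduce $\operatorname{tr}K^q$ by a constant factor at a time.

**Lemma 3.** *For any $p$ vectors there are at most $\exp(CrL^3)$ subspaces of their span, each of dimension at most $Cr$, with the following property. If $K\in\mathcal C$ is nonzero and $\|K\|_F^2\le r\|K\|^2$, then one of these subspaces $V$ satisfies*

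$$\operatorname{tr}(K_V^q)\le\tfrac{63}{64}\operatorname{tr}(K^q).$$

*Proof.* Normalise $\|K\|=1$ and put $A=K^q/\operatorname{tr}K^q$. Since $\operatorname{tr}K^q\ge1$, Hölder's inequality gives $\operatorname{tr}K^{q-1}\le p^{1/q}\operatorname{tr}K^q\le2\operatorname{tr}K^q$. By Cauchy–Schwarz, $\operatorname{tr}(AK)\ge\operatorname{tr}K^q/\operatorname{tr}K^{q-1}\ge1/2$.

Draw $\ell=\lceil CL\rceil$ independent vectors $h_l\sim\mathcal N(0,K^{q-1}/\operatorname{tr}K^q)$. Then $a_l=K^{1/2}h_l$ has covariance $A$. For a tuple $a$, write $|a|_M^2=\ell^{-1}\sum_la_l^TMa_l$. By (F1) and a union bound over $p+2$ events, some outcome satisfies

$$|h|_I\le2,\qquad|a|_K\ge\tfrac12,\qquad\ell^{-1}\sum_l\langle\xi_j,a_l\rangle^2\le2\,\xi_j^TA\xi_j\ \text{ for all }j.$$

The last condition implies

$$|a|_{K'}^2\le2\operatorname{tr}(AK')\qquad\text{for every }K'\in\mathcal C.\tag{4}$$

Each $a_l/\lceil\|h_l\|\rceil$ lies in $\mathcal E(K)$. Replace it by a point of the $1/24$-net from part (a), and multiply back by $\lceil\|h_l\|\rceil$. This gives a tuple $b$ with $|a-b|_I\le3/24=1/8$. The integer multipliers are at most $2\sqrt\ell+1$, so $b$ belongs to a fixed set of at most $\exp(CrL^3)$ tuples.

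For each such tuple, fix a maximiser $\hat K$ of $|b|_{K'}$ over the compact set $\{K'\in\mathcal C:\|K'\|\le1,\ \|K'\|_F^2\le r\}$. Let $V$ be the span of the eigenvectors of $\hat K$ with eigenvalues above $1/64$. Then $V$ depends only on $b$, and $\dim V\le64^2r$. Since $K$ is feasible,

$$|a|_{\hat K}\ge|b|_{\hat K}-\tfrac18\ge|b|_K-\tfrac18\ge|a|_K-\tfrac14\ge\tfrac14 .$$

By (4), $\operatorname{tr}(A\hat K)\ge1/32$. As $\hat K\preceq P_V+I/64$, it follows that $\operatorname{tr}(AP_V)\ge1/64$.

The matrix $Q=K^{1/2}P_V^\perp K^{1/2}\preceq K$ has the same eigenvalues as $K_V$. If $Qv=\lambda v$ and $\|v\|=1$, Jensen's inequality gives $\lambda^{q-1}\le(v^TKv)^{q-1}\le v^TK^{q-1}v$. Therefore

$$\operatorname{tr}Q^q\le\operatorname{tr}(QK^{q-1})=\big(1-\operatorname{tr}(AP_V)\big)\operatorname{tr}K^q\le\tfrac{63}{64}\operatorname{tr}K^q.\qquad\square$$

Now let $D(K)\le r$. Lemma 1 with $t=1/p$ gives $\mathbb E[|T|+p^{-1}\operatorname{tr}K_T]\le2(r+1)$. So some $T$ has $|T|\le4r$ and $\operatorname{tr}K_T\le4p^2$. Start with $W=\operatorname{span}\{\xi_j:j\in T\}$.

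While $\|K_W\|>1$, we have $\|K_W\|_F^2/\|K_W\|^2\le D(K_W)\le r$. Apply Lemma 3 to the vectors $P_W^\perp\xi_j$, and replace $W$ by $W\oplus V$.

The quantity $\operatorname{tr}(K_W^q)$ starts at no more than $(4p^2)^q$ and exceeds $1$ until the process stops. Hence there are $O(L^2)$ steps. There are at most $(p+1)^{4r}$ choices for $T$. Each step has at most $\exp(CrL^3)$ choices and adds at most $Cr$ dimensions. This proves (b). □

## Appendix D Concentration in Theorem 1

**Lemma 4** (Selection). *Suppose the list is independent of blocks 3 and 4 and has at most $M$ models, each of dimension at most $d$. Let $\Delta=d+\log M+L\le cm$, and let $a$ be the smallest loss of a vector in a listed model. The selection step has risk at most $C\min(1,\ a+\Delta/m)$.*

*Proof.* Let $f_1$ attain $a$, let $\tilde f$ be the least squares fit, and let $G,\epsilon$ refer to block 3. By (F3), a $\chi^2$ bound and a union bound, the following hold with probability at least $1-C/p$, for the span $S$ of $f$, $f_1$ and any one model:

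- $\|Gv\|^2\asymp m\|v\|^2$ for all $v\in S$;
- the projection of $\epsilon$ onto $GS$ has squared norm at most $C\Delta$.

On this event, optimality of $\tilde f$ gives

$$\|G(\tilde f-f)\|^2\le\|G(f_1-f)\|^2+C\sqrt\Delta\,\|G(\tilde f-f_1)\|,$$

so $\|\tilde f-f\|^2\lesssim a+\Delta/m$.

Given any $\tilde f$, the risk after the test on block 4 is at most

$$2+2\|\tilde f\|^2\,\mathbb P(\|\tilde f\|^2\chi_m^2\le9m)\le2+18m\,\mathbb E[1/\chi_m^2]\lesssim1.$$

If $\|\tilde f-f\|\le1$, then $\|\tilde f\|\le2$, and the test rejects with probability at most $2e^{-cm}$. Combining these bounds proves the claim. □

In the rest of this appendix, $K$ and $f_0$ are those of Lemma 2.

### D.1 Known covariance

Let $r=n\rho^2$, and choose $W\in\mathcal W(r)$ with $\|K_W\|\le1$. Then $\|K_W\|_F^2=D(K_W)\le r$ and $P_W^\perp f_0\in\sqrt\rho\,\mathcal E(K_W)$. So Algorithm 1 lists a model within distance $\rho+\sqrt\rho\,\delta$ of $f$. By Theorem 2 and Lemma 4, its risk is at most a constant times

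$$\rho^2+\rho\delta^2+\frac{rL^5+rL^2/\delta^4}n\lesssim(RL)^{2/3}+RL^5\lesssim(RL)^{2/3}.$$

The last step uses $R\le L^{-13}$, which also ensures $\Delta\le cm$. □

### D.2 Unknown covariance

**Lemma 5.** *Let $G$ be standard Gaussian with $m$ rows, and let $1\le u\le m/4$. If $D(M)\ge64u$, then*

$$\mathbb P\big(D(GM/\sqrt m)\le u\big)\le e^{-um/2}.$$

*Proof.* Multiplying $M$ on the right by a contraction, we may assume $\|M\|\le1$ and $\|M\|_F\ge8\sqrt u$. Let $F(G)$ be the Frobenius distance from $GM$ to the matrices of rank at most $u$. It is $1$-Lipschitz, and $F\ge\|GM\|_F-\sqrt u\|GM\|$.

The Gaussian Poincaré inequality gives $\mathbb E\|GM\|_F\ge\sqrt m\|M\|_F-1$. With (F2),

$$\mathbb EF\ge(\sqrt m-\sqrt u)\|M\|_F-\sqrt{um}-1\ge2\sqrt{um}.$$

The event in the lemma implies $F\le\sqrt{um}$. Gaussian concentration completes the proof. □

Now let $r=n\rho/L^4$. For any absolute constant $C$ and large $n$, the range of $R$ gives

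$$4n\rho^2\le r\le n/C,\qquad r^2\ge CnL.\tag{5}$$

Lemma 1 with $t=\rho$ provides a set $T$, indexing linearly independent vectors, with $|T|\le146n\rho$ and $\operatorname{tr}K_T\le146n$. We analyse Algorithm 2 at this one set.

Put $\zeta_j=P_T^\perp\xi_j$ and $m'=m-|T|\asymp n$. Condition on the columns in $T$ in blocks 1 and 2. In orthonormal bases of their complements,

$$u_j=G_1\zeta_j/\sqrt{m'},\qquad v_j=G_2\zeta_j/\sqrt{m'},$$

where $G_1,G_2$ are independent standard Gaussian matrices with $m'$ rows. Write $\Phi(M)=G_1MG_2^T/m'$. The events in Steps 1–3 hold together with probability at least $1-C/n$.

*Step 1: distances.* Apply (F3) to the convex hull of the vectors $\pm\zeta_j/\|\zeta_j\|$ with $\zeta_j\ne0$. Its Gaussian width is $O(\sqrt L)$. With probability at least $1-C/p$, for all $\theta$,

$$\Big|\,\|U\theta\|-\Big\|\sum_j\theta_j\zeta_j\Big\|\,\Big|\le C\sqrt{L/n}\,\sum_j|\theta_j|\|\zeta_j\|,\tag{6}$$

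and likewise for $V$. In particular, $\|u_j\|^2$ and $\|v_j\|^2$ are within a factor $2$ of $\|\zeta_j\|^2$.

*Step 2: the good prior is feasible.* Split $K_T$ into its parts with eigenvalues above $1$ and at most $1$. The map $\Phi$ does not increase the rank of the first part. By two applications of (F1), it multiplies the squared Frobenius norm of the second by at most $4$, except with probability $Ce^{-cn}$. Hence $D(\Phi(K_T))\le4n\rho^2\le r$.

The weights of $K$ also satisfy $\sum_j\gamma_j\|u_j\|^2\le292n$. So $f_0=\sum_j\theta^0_j\xi_j$ for some $\theta^0\in\Theta_T$.

*Step 3: every feasible prior has small $D$.* We show that, simultaneously for all $K'$ in the cone of the $\zeta_j$,

$$\operatorname{tr}K'\le584n\ \text{ and }\ D(\Phi(K'))\le r\quad\Longrightarrow\quad D(K')\lesssim r.\tag{7}$$

Such a $K'$ is a convex combination of $0$ and the matrices $584n\,\zeta_j\zeta_j^T/\|\zeta_j\|^2$. Let $K''$ be the average of $N=\lceil5(584n)^2/r\rceil$ independent draws from this combination. By Step 1,

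$$\mathbb E\big[\|K''-K'\|_F^2+\|\Phi(K''-K')\|_F^2\big]\le5(584n)^2/N\le r .$$

Fix an outcome for which the sum is at most $r$. By (1), $D(\Phi(K''))\le4r$.

All possible averages lie in a deterministic set of size $(p+1)^N\le\exp(Cn^2L/r)\le e^{rm'}$, by (5). Apply Lemma 5 first to $G_1$ and then to $G_2$. A fixed average with $D(K'')\ge64^2\cdot4r$ has $D(\Phi(K''))\le4r$ with probability at most $2e^{-2rm'}$. A union bound excludes all such averages. Thus $D(K'')\lesssim r$, and (1) gives (7).

*Step 4: the size of the net.* Let $\theta\in\Theta_T$, with witness $\gamma$, and put $K'=\sum_j\gamma_j\zeta_j\zeta_j^T$. Step 1 gives $\operatorname{tr}K'\le584n$, so $D(K')\lesssim r$ by (7). By Cauchy–Schwarz,

$$\sum_j|\theta_j|\|\zeta_j\|\le\sqrt{584n\rho}.\tag{8}$$

The vector $\sum_j\theta_j\zeta_j$ lies in $\sqrt\rho\,\mathcal E(K')$. Theorem 2(b), applied to the $\zeta_j$, places it within $\sqrt\rho$ of one of $\exp(CrL^5)$ subspaces of dimension $O(rL^2)$. In each subspace, cover the ball of radius $\sqrt{584n\rho}$ at scale $\sqrt\rho$. This gives a $2\sqrt\rho$-net for all these vectors, of size at most

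$$\exp(CrL^5+CrL^2\log n)\le\exp(C_2n\rho L).$$

By (6) and (8), the distances $\|U(\theta-\theta')\|$ and $\|\sum_j(\theta_j-\theta'_j)\zeta_j\|$ differ by at most $C'\sqrt{\rho L}$ on $\Theta_T$. Take $C_1=C'+5$. Distinct points of $N_T$ are then more than $4\sqrt\rho$ apart in the second distance. Hence $|N_T|\le\exp(C_2n\rho L)$, and the models for $T$ are listed.

*Step 5: the risk.* By maximality of $N_T$, some $\theta\in N_T$ satisfies $\|\sum_j(\theta_j-\theta_j^0)\zeta_j\|\lesssim\sqrt{\rho L}$. Its model contains the coordinates in $T$, so it approximates $f$ with loss $O(\rho L)$.

Whatever blocks 1 and 2 are, the list has at most $\exp(Cn\rho L)$ models of dimension $O(n\rho)$, and $\rho L$ is small. Lemma 4 therefore bounds the risk by $C\rho L+C/n\lesssim\sqrt R\,L$. □

## Appendix E Lower bounds in Theorem 1

We first give a condition for membership in $\mathcal P(R)$.

**Lemma 6.** *Let $K=\beta vv^T+K_2\in\mathcal C$, where $\beta>0$, $\|v\|=1$, $K_2v=0$, $\|K_2\|\le1$ and $\operatorname{tr}K_2\le n$. If $f=\alpha v$ with $|\alpha|\le1$, the prior corresponding to $K/n$ has risk at most*

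$$C\Big(\frac1{\beta^2}+\frac{1+\|K_2\|_F^2}n\Big).$$

*Proof.* The vector $g=Gv$ is independent of $Q=GK_2G^T/n$. Put $B=(I+Q)^{-1}$, $q=g^TBg$ and $\omega=(1+\beta q/n)^{-1}\le n/(\beta q)$. The estimate is $KG^TA^{-1}y/n$, where $A=I+Q+\beta gg^T/n$ and $A^{-1}g=\omega Bg$.

Without noise, the error is $-\alpha\omega v+\alpha\omega K_2G^TBg/n$. Since $K_2^2\preceq K_2$ and $BQB\preceq B$, its squared norm is at most

$$\omega^2(1+q/n)\le\beta^{-2}\big((n/q)^2+n/q\big).$$

The noise contributes at most $(\beta\omega/n)^2\|Bg\|^2\le1/q$ along $v$. In the other directions it contributes at most $\|K_2G^T\|_F^2/n^2$, whose mean is $\|K_2\|_F^2/n$.

Finally, Cauchy–Schwarz gives $n/q\le(n/\|g\|^2)(1+g^TQg/\|g\|^2)$. Given $g$, the ratio $g^TQg/\|g\|^2$ is a nonnegative combination of $\chi_1^2$ variables with mean at most $1$. Hence $\mathbb E(n/q)^2\lesssim1$. □

### E.1 Variable selection

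Let $z,w,e_1,\dots,e_p$ be orthonormal, so that they represent independent standard normals. Put $s=cn\sqrt R$. For $0\le b\le1$ and a set $S$ of $n^2$ indices, define

$$\xi_j=z+b\,\mathbf 1\{j\in S\}\,w+\sqrt s\,e_j,\qquad\bar\xi=\frac1{n^2}\sum_{j\in S}\xi_j,\qquad f=\bar\xi/2.\tag{9}$$

Then $\|f\|\le1\le\|\bar\xi\|$, and

$$\frac1{sn}\sum_{j\in S}\xi_j\xi_j^T=\frac ns\,\bar\xi\bar\xi^T+\frac1nP,$$

where $P$ is a projection of rank $n^2-1$ with $P\bar\xi=0$. By Lemma 6, some prior has risk $O(s^2/n^2+1/n)$. So (9) belongs to $\mathcal P(R)$ when $c$ is small.

Take $b=0$ and $|T|\le n$. Minimising $(\sum_{j\in T}\theta_j-\frac12)^2+s\|\theta\|^2$ gives

$$\|P_T^\perp z/2\|^2=\frac s{4(s+|T|)}\ge\frac s{8n}.$$

Since $\|f-z/2\|^2=s/(4n^2)$, we get $a_T\gtrsim s/(s+|T|)$. By (3), least squares on $T$ has risk at least a constant times

$$\frac s{s+|T|}+\frac{|T|}n\ge2\sqrt{\frac sn}-\frac sn\gtrsim R^{1/4}.\qquad\square$$

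### E.2 Unknown covariance

In (9), take $b^2=sL/(10n)\le1$. Fix $n^2$ disjoint groups of $J=\lfloor p/n^2\rfloor$ indices, and let $S$ contain one independent uniform index from each group. The loss of $\theta$ is at least

$$b^2\Big(\sum_{j\in S}\theta_j-\frac12\Big)^2+s\Big\|\theta-\frac{\mathbf 1_S}{2n^2}\Big\|^2 .$$

A loss of at most $b^2/16$ therefore forces

$$\sum_{j\in S}\theta_j\ge\tfrac14\qquad\text{and}\qquad\|\theta\|\le1.\tag{10}$$

Reveal to the learner the sample values $\mathbf z,\mathbf w\in\mathbb R^n$ of the two factors. Replace $y$ by $(\mathbf z+b\mathbf w)/2+\epsilon$. The divergence between the two data laws is $s/(8n)$, so by Pinsker's inequality every probability changes by $o(1)$.

Call the new law $\mathbb P_S$. Let $\mathbb P_{S\setminus j}$ be the same law with the shift $b\mathbf w$ removed from column $j$. Given $\mathbf w$, the likelihood ratio $d\mathbb P_S/d\mathbb P_{S\setminus j}$ has second moment $\exp(b^2\|\mathbf w\|^2/s)$. This is at most $p^{1/5}$ when $\|\mathbf w\|^2\le2n$.

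For any estimator $\hat\theta$, put $\bar\theta=\hat\theta\,\mathbf 1\{\|\hat\theta\|\le1,\ \|\mathbf w\|^2\le2n\}$. Fix the choices in all groups but one, and average over the index $j$ chosen in that group. The law $\mathbb P_{S\setminus j}$ does not depend on $j$, so Cauchy–Schwarz gives

$$\frac1J\sum_j\mathbb E_S|\bar\theta_j|\le p^{1/10}\Big(\frac1J\sum_j\mathbb E_{S\setminus j}\,\bar\theta_j^2\Big)^{1/2}\le\frac{p^{1/10}}{\sqrt J}.$$

Summing over the groups,

$$\mathbb E\sum_{j\in S}|\bar\theta_j|\lesssim n^3p^{-2/5}\le n^{-1/5}.$$

Also $\|\mathbf w\|^2\le2n$ with probability $1-o(1)$. So $\hat\theta$ satisfies (10) with probability $o(1)$, and $\mathsf M(R)\gtrsim b^2\asymp\sqrt R\,L$. □

### E.3 Known covariance

Set $\delta^2=c_0(RL)^{2/3}$, $\tau=\delta/\sqrt L$ and $d=\lceil C_0n\delta^2\rceil$, where $C_0$ is chosen large and then $c_0$ small. In our range $\delta=o(1)$, $n\delta^2\to\infty$ and $d\le n$.

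Let $\xi_j=z+\tau g_j$. Here $g_1,\dots,g_p$ are independent standard Gaussian vectors in $\mathbb R^d$, and $z$ is a unit vector orthogonal to $\mathbb R^d$. We will fix one realisation of the $g_j$, which determines $\Sigma$.

*Many signals for one design.* Let $\mathcal U$ be a $\frac12$-separated set of at least $e^{cd}$ unit vectors in $\mathbb R^d$. For $u\in\mathcal U$, put $S_u=\{j:\langle g_j,u\rangle\ge\sqrt L\}$. Its expected size is of order $\sqrt{p/L}$, so $|S_u|\ge n^3$ with probability $1-o(1)$.

Given $S_u$, the vectors $g_j$ with $j\in S_u$ are independent. They have mean $au$, where $a\in[\sqrt L,2\sqrt L]$ depends only on $L$. Their covariance is at most $I$, and $\mathbb E\|g_j-au\|^4\lesssim d^2$. By Chebyshev's inequality in the Euclidean and Frobenius norms, with probability $1-o(1)$ their empirical mean is within $1$ of $au$ and their empirical covariance is at most $2I$.

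Fix a realisation in which this holds for at least half of $\mathcal U$, and discard the other $u$. For the remaining ones,

$$M_u:=\frac1{|S_u|}\sum_{j\in S_u}\xi_j\xi_j^T=\bar\xi_u\bar\xi_u^T+Q_u,\qquad\|\bar\xi_u-z-\tau au\|\le\tau,\qquad0\preceq Q_u\preceq2\tau^2I .$$

Let $f_u$ be the top unit eigenvector of $M_u$, with $\langle f_u,\bar\xi_u\rangle>0$. Its eigenvalue is at least $z^TM_uz=1$. So its component orthogonal to $\bar\xi_u$ has norm at most $2\tau^2$. Since $\|\bar\xi_u\|=1+O(\delta^2)$,

$$\|f_u-z-\tau au\|\lesssim\tau+\delta^2=o(\delta).$$

The pairwise distances of the $f_u$ therefore lie in $[\delta/3,5\delta]$.

*Each signal has a good prior.* Apply Lemma 6 to $K=CR^{-1/2}M_u$, with $C$ large. The matrix $K_2$ has at most $d\le n$ nonzero eigenvalues, each at most $2C\tau^2/\sqrt R=o(1)$. Moreover,

$$\frac{\|K_2\|_F^2}n\lesssim\frac{d\tau^4}{nR}\lesssim\frac{C_0\delta^6}{RL^2}=C_0c_0^3R .$$

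For small $c_0$, every $f_u$ thus defines a problem in $\mathcal P(R)$, and all these problems share the same $\Sigma$.

*The signals cannot be distinguished.* The divergence between two of the data laws is $n\|f_u-f_{u'}\|^2/2\le13n\delta^2$. For large $C_0$, this is a small fraction of the logarithm of the number of signals. Fano's inequality gives

$$\mathsf M_{\rm cov}(R)\gtrsim\delta^2\asymp(R\log p)^{2/3}.\qquad\square$$
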